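# Limits to Existence and Convergence of Penalized Least Squares Estimation in a Multiplicative Smoothing Spline Model

Claude

*Autonomous unpublished manuscript*

## 1 The Model

Consider the multiplicative regression model

$$y_i=g_1(s_i)\exp\{g_2(t_i)\}+\epsilon_i,\quad i=1,\cdots,n, \tag{1}$$

with two unknown functions and independent $N(0,\sigma^2)$ errors. It is a smoothing spline nonlinear nonparametric regression model in the sense of Ke and Wang (2004a). A linear side condition, usually $\int_0^1g_2=0$, makes the functions identifiable. A penalized least squares (PLS) estimate is a global minimizer of

$$l_{n\lambda}(g_1,g_2)=\frac1n\sum_{i=1}^n\big(y_i-g_1(s_i)e^{g_2(t_i)}\big)^2+\lambda_1J(g_1)+\lambda_2J(g_2), \tag{2}$$

where $J(g)=\int_0^1(g^{(m)})^2$ and $\lambda=(\lambda_1,\lambda_2)$.

Ke and Wang (2004b), following Cox and O'Sullivan (1990) and O'Sullivan (1990), study existence and uniqueness for criteria with two unknown functions. Their contraction argument concerns a root of the normal equations near the truth, although the estimator is defined as a minimizer. We determine how far the conclusions extend from the root to the minimizer in model (1). We take a uniform random design and any bounded linear side condition, and we measure the root mean squared error of the fitted values.

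- If neither true function is a polynomial of degree less than $m$, the error of a PLS estimate is at least of order $(\log n)^{-2}$ for **every** $\lambda\in(0,1]^2$, even one chosen with knowledge of the data and the truth. Below an explicit noise level $\sigma_*$ we find the limit, possibly infinite, of $(\log n)^2$ times the best error. Above $\sigma_*$ no such $\lambda$ gives consistency (Theorem 3). In contrast, a local minimizer attains the rate $n^{-m/(2m+1)}$ up to a logarithm (Theorem 4).
- For $\sigma<\sigma_*$ and $\lambda_1=n^{-a}$, $0<a<2m$, there is a sharp threshold for $\lambda_2$ on the scale $(\log n)^{-2}$. Above it the estimate exists, is unique and is consistent with probability tending to one. Below it any estimate is inconsistent (Theorem 1). Theorem 5 computes the constant for cubic splines with $\int g_2=0$, a monotone amplitude and moderate noise.
- For cubic splines with $\int g_2=0$, $\sigma>\sigma_*$, $a<2$ and $\lambda_2(\log n)^2\to\infty$, the estimate exists with probability tending to $1/2$ (Theorem 2).

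The side condition forbids adding a constant to $g_2$, but it allows raising $g_2$ on part of the interval and lowering it elsewhere. A rise of order $\log n$ shrinks $g_1$ by a power of $n$, after which $g_1$ can interpolate at almost no cost.

It is known that exact rescaling of factors can defeat a penalty; see Huang, Shen and Buja (2009) and Cohen and Leplat (2024). For this reason Horowitz and Mammen (2007) use invariant penalties, and they obtain the rate $n^{-m/(2m+1)}$ for global minimizers in models with unknown links. Here exact rescaling is already excluded, and the results show that no bounded linear side condition is enough. An inconsistent global optimum beside a consistent root is familiar in parametric likelihood theory (Ferguson, 1982). We know of no earlier account of the logarithmic rate, the thresholds or the existence probability.

## 2 Some Assumptions

**Assumption A.1** (Design) The points $x_i=(s_i,t_i)$ are independent and uniform on $[0,1]^2$, they are independent of the errors, and $\sigma>0$.

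**Assumption A.2** (Function spaces)

(i) $m\ge1$ is an integer, $W=W_2^m[0,1]$ and $J(u,v)=\int_0^1u^{(m)}v^{(m)}$.

(ii) $\omega$ is a bounded linear functional on $W$ with $\omega(1)=1$. Criterion (2) is minimized over $\mathcal H=\mathcal H_1\times\mathcal H_2$, where $\mathcal H_1=W$ and $\mathcal H_2=\{v\in W:\omega(v)=0\}$.

**Assumption A.3** (True functions) The truth $g_0=(g_{10},g_{20})$ is a fixed element of $\mathcal H$ with $g_{10}\not\equiv0$.

Write $\eta=g_1(s)e^{g_2(t)}$, with $\eta_0$ for the truth and $\hat\eta$ for an estimate $\hat g$. The $L_2$ norm is $\|\cdot\|$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the empirical norm and inner product. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. The limiting regularization functional is

$$l_\lambda(g)=\|\eta-\eta_0\|^2+\lambda_1J(g_1)+\lambda_2J(g_2).$$

Let $\mathcal P$ consist of the polynomials of degree less than $m$ in $\mathcal H_2$. By Taylor's formula, followed by moving a constant between the two terms, every $g_2\in\mathcal H_2$ can be written as

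$$g_2=p+\rho,\qquad p\in\mathcal P,\quad\rho\in\mathcal H_2,\quad\|\rho\|_W\le CJ(g_2)^{1/2}. \tag{3}$$

Put $S(t)=\|g_{10}\|^2e^{2g_{20}(t)}$ and $Q(E)=\int_E(\sigma^2+S)\,dt$. Define

$$V(\kappa)=\inf_{\phi\in\mathcal H_2}\{\kappa J(\phi)+Q(\phi<1)\},\qquad\kappa_*=\sup\{\kappa\ge0:V(\kappa)<\sigma^2\},$$

$$\sigma_*^2=\inf_{p\in\mathcal P,\ p\ne0}\ \frac{\int_{\{p<0\}}S}{|\{p>0\}|}.$$

An empty infimum, or a ratio with zero denominator, is infinite. The functional defining $V$ is of the type studied by Alt and Caffarelli (1981).

For $m=1$ we have $\sigma_*=\infty$. For $m=2$ and $\omega(v)=\int v$,

$$\sigma_*^2=2\min\Big\{\int_0^{1/2}S,\ \int_{1/2}^1S\Big\}\le\|\eta_0\|^2,$$

so $\sigma>\sigma_*$ whenever the signal to noise ratio is below one.

If $\sigma_*=0$, large multiples of polynomials show that $V\equiv0$. If $\sigma_*>0$, every nonzero $p\in\mathcal P$ changes sign, and compactness gives

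$$p\ge c\|p\|_W\ \text{ on some interval of length }c. \tag{4}$$

**Lemma 1** *$V(0)=0$ and $\kappa_*>0$. If $\sigma>\sigma_*$, some nonzero $p\in\mathcal P$ has $Q(p<0)<\sigma^2$, and $\kappa_*=\infty$. If $\sigma<\sigma_*$, then $\kappa_*<\infty$ and $V(\kappa)>\sigma^2$ for all $\kappa>\kappa_*$.*

[Proof] In a smooth partition of unity with arbitrarily short supports, some member $\chi$ has $\omega(\chi)\ne0$. The function $1-\chi/\omega(\chi)$ lies in $\mathcal H_2$ and equals one outside the support of $\chi$. This proves the first assertion. The second follows from

$$Q(p<0)-\sigma^2=\int_{\{p<0\}}S-\sigma^2|\{p>0\}|$$

by taking $\phi=bp$ with $b\to\infty$.

Let $\sigma<\sigma_*$, and suppose that $\sup V\le\sigma^2$. Then there are $\phi_k=p_k+\rho_k$ as in (3) with $\|\rho_k\|_W\to0$ and $\limsup Q(\phi_k<1)\le\sigma^2$. Since $Q[0,1]>\sigma^2$, the $p_k$ stay away from zero. A subsequence of $\phi_k/\|p_k\|_W$ therefore converges uniformly to a nonzero $p\in\mathcal P$. Fatou's lemma gives $Q(p<0)\le\sigma^2$, contrary to $\sigma<\sigma_*$. Thus $\sup V>\sigma^2$. Being concave and nondecreasing, $V$ is strictly increasing while it is below its supremum. ∎

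We also record a local inequality. Let $\|g_2\|_\infty\le C$, $v=g_2-g_{20}$ and $\bar v=\int v$. The norm of $\eta-\eta_0=e^{g_2}\{g_1(s)-g_{10}(s)e^{-v(t)}\}$ is at least $c\|g_{10}\|$ times the standard deviation of $e^{-v}$. Hence

$$\|v-\bar v\|\le C\|\eta-\eta_0\|. \tag{5}$$

## 3 Approximations

In this section we bound $l_{n\lambda}$ over the whole parameter space. Let

$$\ell=\log n,\qquad L=\tfrac12\log(n^{2m}\lambda_1),\qquad L'=L+\tfrac12\log\ell,\qquad l^*=\inf_{\mathcal H}l_{n\lambda}.$$

Put $Q_n=n^{-1}\sum y_i^2\delta_{t_i}$ and $\Delta=1/(n\log\ell)$. Call $i$ crowded if another $s_j$ is within $2\Delta$ of $s_i$. Let $\nu$ denote either $n^{-1}\sum\epsilon_i\delta_{x_i}$ or the difference between $n^{-1}\sum\delta_{x_i}$ and Lebesgue measure. The following hold with probability tending to one.

(R1) $|\nu(R)|\le C(\sqrt{|R|\ell/n}+\ell/n)$ for all products $R$ of two intervals.

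(R2) $\max|y_i|\le\ell$, $\|\epsilon\|_n^2=\sigma^2+o(1)$, and $Q_n(I)=Q(I)+o(1)$ uniformly over intervals.

(R3) The crowded indices contribute $o(1)$ to $\|y\|_n^2$.

(R4) Fix nondegenerate intervals $I,I_0,I_1$ with rational endpoints, the last two disjoint. When the design points in $I\times(I_0\cup I_1)$ are ordered by $s_i$, the coordinate $t_i$ switches between $I_0$ and $I_1$ at least $c(I,I_0,I_1)n$ times.

For the design part of (R1), apply Bernstein's inequality to rectangles with corners on the grid of mesh $1/n$, and bracket the other rectangles. For the noise part, condition on the design and apply the normal tail bound to the $O(n^4)$ subsets cut out by rectangles. Property (R2) follows from the normal tail bound and the Glivenko–Cantelli argument. The contribution in (R3) has mean $O(n\Delta)$. In (R4) the labels are independent and identically distributed, so the law of large numbers applies.

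A diagonal argument gives events $\mathcal E_n$, of probability tending to one, such that (R1)–(R4) hold for large $n$ along every sequence of samples drawn from the $\mathcal E_n$. We argue deterministically along an arbitrary such sequence. Limits obtained in this way are limits in probability.

For $0<h\le1$ let $|u|_h=\|u\|+h^mJ(u)^{1/2}$. We use the standard Sobolev inequalities $h\|u'\|\le C|u|_h$ and $\|u\|_\infty\le Ch^{-1/2}|u|_h$. Let $\|w\|_{BV}$ be the supremum norm of $w$ plus its total variation.

**Lemma 2** *Let $\ell/n\le h\le1$ and $u,\tilde u\in W$, and let $w$ be absolutely continuous or the indicator of an interval. Then*

$$\Big|\int u(s)\tilde u(s)w(t)\,d\nu\Big|\le C\sqrt{\frac{\ell}{nh}}\ |u|_h|\tilde u|_h\|w\|_{BV}.$$

*The roles of $s$ and $t$ may be exchanged.*

[Proof] Put $U=u\tilde u$ and partition $[0,1]$ into intervals $I$ with lengths in $[h/2,h]$. Integration by parts in each variable and (R1) bound the integral over $I\times[0,1]$ by

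$$C\sqrt{h\ell/n}\ \|U\|_{BV(I)}\|w\|_{BV}\le C\sqrt{\ell/(nh)}\ \|w\|_{BV}\int_I(|U|+h|U'|).$$

Sum over $I$ and use the Cauchy–Schwarz inequality. ∎

The next lemma shows that observations can be interpolated wherever $g_2\ge L'$.

**Lemma 3** *Let $\lambda_1,\lambda_2>0$ be arbitrary sequences.*

*(a) If $L'\le0$, then $l^*\to0$.*

*(b) If $L'>0$ and $\lambda_2L'^2\to\kappa<\infty$, then $\limsup l^*\le V(\kappa)$.*

*(c) For every nonzero $p\in\mathcal P$, $\limsup l^*\le Q(p<0)$.*

[Proof] Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Given $g_2$, set

$$g_1(s)=\sum y_ie^{-g_2(t_i)}\chi\{(s-s_i)/\Delta\},$$

summing over uncrowded $i$ with $g_2(t_i)\ge L'$. The fitted value is $y_i$ at these indices and zero at all others. The supports are disjoint, so

$$\lambda_1J(g_1)\le C\lambda_1e^{-2L'}\Delta^{1-2m}n=C(\log\ell)^{2m-1}/\ell\to0.$$

With (R3) this gives, uniformly in $g_2$ and $\lambda$,

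$$l^*\le Q_n(g_2<L')+\lambda_2J(g_2)+o(1).$$

For (a) take $g_2=0$. For (c) take $g_2=bp$ and let $b\to\infty$. For (b) take $g_2=\theta L'\phi$ with fixed $\phi\in\mathcal H_2$ and $\theta>1$. Weak convergence of $Q_n$ gives $\limsup Q_n(\phi\le1/\theta)\le Q(\phi<1)$. Let $\theta\downarrow1$ and take the infimum over $\phi$. ∎

Conversely, if $g_2$ stays below this height the noise has little effect. If $g_2$ reaches this height somewhere, the fit is essentially zero wherever $g_2$ is appreciably lower.

**Lemma 4** *Suppose that $\sigma_*>0$, $\lambda_1\le1$, $L\ge c\ell$ and $\lambda_2\ge c\ell^{-2}$. Fix $0<\delta\le1/8$. The following hold uniformly over $g\in\mathcal H$ with $l_{n\lambda}(g)\le C$.*

*(a) If $\max g_2\le(1-\delta)L$, then*

$$l_{n\lambda}(g)=\|\epsilon\|_n^2+l_\lambda(g)+O(n^{-c}),\qquad\|\eta-\eta_0\|_n^2=\|\eta-\eta_0\|^2+O(n^{-c}),$$

*and $\langle\epsilon,\eta v(t)\rangle_n=O(n^{-c})$ for fixed $v\in W$. For each large $n$ these $g$ form a bounded subset of $\mathcal H$.*

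*(b) If $\max g_2>(1-\delta)L$, then $\|y-\eta\|_n^2\ge Q\{g_2<(1-4\delta)L\}-o(1)$.*

[Proof] In (3) we have $\|\rho\|_W\le C\ell$. Take $h=e^{\delta L/m}/n$. Then $h\le1$ and $nh\ge n^c$. Since $\lambda_1J(g_1)\le C$,

$$h^{2m}J(Mg_1)\le C\quad\text{for }0<M\le e^{(1-\delta)L}. \tag{6}$$

(a) Here $\max p\le C\ell$, so (4) gives $\|g_2\|_W\le C\ell$. Let $M=\max e^{g_2}$, $u=Mg_1$ and $w=e^{g_2}/M$, so that $\eta=uw$. Then $\|w\|_{BV}\le C\ell$. Also $|g_2(t)-g_2(t')|\le C\ell|t-t'|^{1/2}$, which gives $\|w\|\ge c/\ell$. By Lemma 2 and (6),

$$C\ge\|\eta\|_n^2\ge c\ell^{-2}\|u\|^2-Cn^{-c}(\|u\|+1)^2.$$

Thus $|u|_h\le C\ell$, and boundedness follows. The approximations follow by applying Lemma 2 to $\eta^2$, $\eta\eta_0$ and $\eta_0^2$ for the design measure, and to $\eta$, $\eta_0$ and $\eta v$ for the noise measure.

(b) There is an interval $I$, of length at least $c$, on which $g_2\ge(1-2\delta)L$. If $\|p\|_W/L$ exceeds a large constant, this follows from (4). Otherwise $g_2/L$ is bounded in $W$, and it follows from equicontinuity.

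Put $u=e^{(1-2\delta)L}g_1$. Then $\|u(s)1_I(t)\|_n\le\|\eta\|_n\le C$. Lemma 2 with $w=1_I$, together with (6), gives $|u|_h\le C$. Lemma 2 with $w=1$ then gives $\|u\|_n\le C$.

Approximate $\rho/L$ within $\delta/2$ by a step function with a bounded number of steps. Let $E$ be the set where $p/L$ plus this step function is less than $1-7\delta/2$. It is a union of a bounded number of intervals, and

$$\{g_2<(1-4\delta)L\}\subset E\subset\{g_2<(1-3\delta)L\}.$$

Hence $\|\eta1_E\|_n\le e^{-\delta L}\|u\|_n\to0$. By (R2), $\|y-\eta\|_n^2\ge Q_n(E)-o(1)=Q(E)-o(1)$. ∎

The last lemma recovers $g_2$ from the fitted values when $g_1$ may be very rough.

**Lemma 5** *Let $\sigma_*>0$. If a sequence in $\mathcal H$ satisfies $\|\eta-\eta_0\|_n\to0$, $J(g_1)=o(n^{2m})$ and $J(g_2)=O(1)$, then $g_2\to g_{20}$ weakly in $W$ and uniformly.*

[Proof] Suppose not. Along a subsequence, one of two things happens. Either $g_2$ converges weakly and uniformly to another element of $\mathcal H_2$, whose difference from $g_{20}$ is necessarily nonconstant. Or $\|g_2\|_W\to\infty$, and $g_2/\|g_2\|_W$ converges uniformly to a polynomial that changes sign.

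In both cases there are rational intervals $I_0,I_1$ and constants $0<b_0<b_1$ such that $H=e^{g_{20}-g_2}$ is at most $b_0$ on $I_0$ and at least $b_1$ on $I_1$. Except at $o(n)$ indices,

$$g_1(s_i)=H(t_i)\{g_{10}(s_i)+o(1)\}.$$

Choose a rational interval $I$ on which $g_{10}$ is close to a nonzero constant. There are then $b$ and $\gamma>0$ such that, with $o(n)$ exceptions, the values $g_1(s_i)$ from $I\times I_0$ and from $I\times I_1$ lie on opposite sides of $[b-\gamma,b+\gamma]$.

By (R4) there are $cn$ disjoint intervals $A$, each containing $m$ zeros of $g_1-b$ and a point where $|g_1-b|\ge\gamma$. At least half have length at most $C/n$. By Rolle's theorem each derivative of $g_1-b$ of order less than $m$ vanishes somewhere in $A$, so $\gamma^2\le|A|^{2m-1}\int_A(g_1^{(m)})^2$. Summing gives $J(g_1)\ge cn^{2m}$, a contradiction. ∎

## 4 Existence and Uniqueness

Any PLS estimate satisfies

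$$\|\hat\eta-\eta_0\|_n\ge\|\epsilon\|_n-\sqrt{l^*} \tag{7}$$

and, for all $(u,v)\in\mathcal H$, the normal equations

$$\lambda_1J(\hat g_1,u)=\langle y-\hat\eta,ue^{\hat g_2}\rangle_n,\qquad\lambda_2J(\hat g_2,v)=\langle y-\hat\eta,\hat\eta v\rangle_n. \tag{8}$$

In the two theorems of this section the smoothing parameters are positive and nonrandom.

**Theorem 1** *Let $\lambda_1\le1$, $\liminf L/\log n>0$ and $\lambda_2L^2\to\kappa\in[0,\infty)$.*

*(a) If $\kappa<\kappa_*$, then $l^*\xrightarrow{p}V(\kappa)<\sigma^2$, and any PLS estimate has $\|\hat\eta-\eta_0\|_n\ge\sigma-\sqrt{V(\kappa)}-o_p(1)$.*

*(b) If $\sigma<\sigma_*$, $\kappa>\kappa_*$ and $\lambda_1=O(\lambda_2)$, then with probability tending to one there is exactly one PLS estimate. Moreover $\|\hat\eta-\eta_0\|_n$, $\|\hat g_1-g_{10}\|$ and $\|\hat g_2-g_{20}\|_\infty$ tend to zero in probability.*

[Proof] Lemma 3 gives $\limsup l^*\le V(\kappa)$. With (7) this settles the case $V(\kappa)=0$. Otherwise $\kappa>0$ and $\sigma_*>0$, so Lemma 4 applies to all $g$ with $l_{n\lambda}(g)\le\sigma^2+1$. In its first case, $l_{n\lambda}(g)\ge\sigma^2-o(1)$. In its second case, using $\phi=g_2/\{(1-4\delta)L\}$ in the definition of $V$ gives

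$$l_{n\lambda}(g)\ge(1-4\delta)^2V(\kappa)-o(1). \tag{9}$$

Since $\delta$ is arbitrarily small, (a) follows.

For (b), Lemma 1 allows a $\delta$ with $(1-4\delta)^2V(\kappa)>\sigma^2$. As $l_{n\lambda}(g_0)\to\sigma^2$, inequality (9) shows that the set $\{l_{n\lambda}\le l_{n\lambda}(g_0)\}$ falls under Lemma 4(a). This set is bounded and $l_{n\lambda}$ is weakly lower semicontinuous, so a minimizer exists.

Every minimizer has $l_\lambda(\hat g)\le l_\lambda(g_0)+O(n^{-c})=O(\lambda_2)$. Thus $\hat\eta\to\eta_0$ in both norms, $J(\hat g_2)=O(1)$ and $J(\hat g_1)\le Cn^{2m}e^{-2L}$. Lemma 5 gives $\hat g_2\to g_{20}$ uniformly, and hence $\hat g_1\to g_{10}$ in $L_2$.

For uniqueness we start with a standard convexity argument; see Cox (2020) for general results of this kind. For a fixed design, $l^*-\|y\|_n^2$ is a finite infimum of affine functions of $y$. It is concave, hence differentiable almost everywhere. The vector of fitted values of any minimizer, multiplied by $-2/n$, is a supergradient. Almost surely, therefore, all minimizers have the same fitted values.

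Let $\hat g$ and $\tilde g$ be two minimizers, and put $d=\hat g_1-\tilde g_1$ and $p=\tilde g_2-\hat g_2$. The second equation of (8) shows that $p\in\mathcal P$, and consistency gives $\|p\|_W\to0$. Equality of the fitted values means

$$d(s_i)=\tilde g_1(s_i)(e^{p(t_i)}-1),$$

so $\|d\|_n\le C\|p\|_W$. The first equation of (8) gives

$$\lambda_1J(d)=\langle y-\hat\eta,de^{\hat g_2}(1-e^p)\rangle_n\le C\|p\|_W^2.$$

Take $h=\lambda_1^{1/(2m)}$, for which $nh\ge n^c$ and $|\tilde g_1|_h\le C$. Lemma 2 first gives $|d|_h\le C\|p\|_W$, and then

$$0=\|d-\tilde g_1(e^p-1)\|_n^2\ge\|d-\tilde g_1(e^p-1)\|^2-Cn^{-c}\|p\|_W^2.$$

The first term on the right is at least $\|\tilde g_1\|^2$ times the variance of $e^p$. This is at least $c\|p\|_W^2$, because $\mathcal P$ is finite dimensional and contains no nonzero constant. So $p=0$, and then $d=0$. ∎

The usual choice $\lambda_1=\lambda_2=n^{-2m/(2m+1)}$ has $\kappa=0$. The residuals of any PLS estimate then tend to zero in mean square, and its error tends to $\sigma$.

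When $\sigma>\sigma_*$, increasing $\lambda_2$ does not help, and existence itself can be decided by a single design point.

**Theorem 2** *Let $m=2$, $\omega(v)=\int v$ and $\sigma>\sigma_*$. Let $\lambda_1=n^{-a}$ with $0\le a<2$, and let $\lambda_2(\log n)^2\to\infty$. Of the halves $[0,1/2)$ and $(1/2,1]$, call the one with the smaller value of $Q_n$ the lighter half. Let $t_j$ be the design coordinate nearest to $1/2$.*

*(a) With probability tending to one, a PLS estimate exists if and only if $t_j$ lies in the lighter half.*

*(b) The probability that a PLS estimate exists tends to $1/2$.*

[Proof] Let $T$ be the smaller value of $Q_n$ and let $d=|t_j-1/2|$. Then $T\to T_0=(\sigma^2+\sigma_*^2)/2<\sigma^2$ and $d\to0$. With probability tending to one, $|y_j|\ge1/\ell$ and, by the central limit theorem, the two values of $Q_n$ differ by at least $n^{-2/3}$. Almost surely the $s_i$ are distinct, and the $|t_i-1/2|$ are distinct and positive. We add these properties to $\mathcal E_n$.

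Deleting observation $j$ changes $Q_n$ by at most $\ell^2/n$, so it does not change which half is lighter. Given $j$, $d$ and the other observations, $t_j$ is equally likely to lie in either half. Thus (a) implies (b).

For (a), assume by symmetry that the left half is lighter. Fix the sample, and take smooth $\chi_i$ with $\chi_i(s_k)=\delta_{ik}$. Let

$$g_2=b(t-\tfrac12),\qquad g_1=\sum_{t_i>1/2}y_ie^{-g_2(t_i)}\chi_i.$$

As $b\to\infty$, $l_{n\lambda}(g)\to T$. Hence $l^*\le T$.

*Suppose that $t_j<1/2$.* Add $\theta y_je^{-bd}\chi_j$ to $g_1$. This term dominates the others as $b\to\infty$, and

$$l_{n\lambda}(g)=T+y_j^2e^{-2bd}\{-2\theta/n+\lambda_1\theta^2J(\chi_j)+o(1)\}.$$

A small $\theta>0$ shows that $l^*<T$.

Along a minimizing sequence write $g_2=b(t-1/2)+\rho$ as in (3). The fitted values, $J(g_1)$ and $\|\rho\|_W$ are bounded. The half where $b(t-1/2)\ge0$ contains at least two design points, at which $g_1(s_i)$ is bounded. So $g_1$ is bounded in $W$. If $|b|\to\infty$ along a subsequence, the fitted values in the other half tend to zero, which gives $l^*\ge T$. Therefore the sequence is bounded, and the minimum is attained.

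*Suppose that $t_j>1/2$.* It suffices to show that for large $n$ no $g$ has $l_{n\lambda}(g)\le T$. Suppose there are such $g$ for infinitely many $n$. Write $g_2=b(t-1/2)+\rho$, where $\|\rho\|_\infty\le C\lambda_2^{-1/2}=o(\ell)$.

Since $T_0<\sigma^2$, case (a) of Lemma 4 is impossible. Case (b) with $\delta=1/8$ gives $Q(g_2<L/2)\le T_0+o(1)$. If $b/\ell$ stayed bounded along a subsequence, this set would contain one half and an adjacent interval of fixed length, contradicting the bound. Hence $|b|/\ell\to\infty$.

Let $H$ be the half where $b(t-1/2)<0$, and put

$$G=\|g_1\|_\infty,\qquad M=\max_{t_i\in H}e^{g_2(t_i)}\le n^{o(1)}e^{-|b|d}.$$

For $t_i\in H$ we have $(y_i-\eta(x_i))^2\ge y_i^2-2\ell GM$. Consequently

$$\{Q_n(H)-T\}+\frac1n\sum_{t_i\notin H}(y_i-\eta(x_i))^2+\lambda_1J(g_1)\le2\ell GM, \tag{10}$$

where all three terms on the left are nonnegative.

On the quarter $I$ of $[0,1]$ farthest from $H$ we have $g_2\ge|b|/5$, so $\|g_1(s)1_I(t)\|_n\le Ce^{-|b|/5}$. Lemma 2 with $h=\ell^2/n$ gives $|g_1|_h^2\le C\{e^{-2|b|/5}+h^4J(g_1)\}$. By the Sobolev inequality and (10),

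$$G^2\le e^{-|b|/3}+Ch^3J(g_1)\le e^{-|b|/3}+n^{a-3+o(1)}GM.$$

It follows that

$$G\le e^{-|b|/6}+n^{a-3+o(1)}M. \tag{11}$$

Since $a<2$, the right side of (10) is $O(n^{-1-c})$. This forces $H$ to be the lighter half. So $t_j\notin H$, and (10) gives $y_j-\eta(x_j)=O(n^{-c})$. On the other hand, (11) and the bound on $M$ give

$$|\eta(x_j)|\le Gn^{o(1)}e^{|b|d}=O(n^{-c}).$$

These two estimates contradict $|y_j|\ge1/\ell$. ∎

## 5 Convergence Rates

We now allow the smoothing parameters to depend on both the sample and the truth. Let

$$R_n=\inf\{\|\hat\eta-\eta_0\|_n:\ \hat g\text{ is a PLS estimate for some }\lambda\in(0,1]^2\}.$$

The derivative of $\eta$ at $g_0$ is $D(u,v)=\{u(s)+g_{10}(s)v(t)\}e^{g_{20}(t)}$. For $\tau\ge0$ define

$$F_\tau(u,v)=\tau J(g_{10},u)+J(g_{20},v),$$

$$B(\tau)=\sup\{F_\tau(u,v):(u,v)\in\mathcal H,\ \|D(u,v)\|\le1\},\qquad B=\inf_{\tau\ge0}B(\tau).$$

If $J(g_{20})>0$, the direction $(0,g_{20})$ shows that $B>0$. If $g_{20}\in W_2^{2m}$ and its derivatives of orders $m,\cdots,2m-1$ vanish at both endpoints, then $B<\infty$. Indeed, in that case

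$$J(g_{20},v)=(-1)^m\int g_{20}^{(2m)}(v-\bar v)\le C\|v-\bar v\|\le C\|D(u,v)\|.$$

The following theorem combines the threshold with saturation, the fact that the bias of quadratic regularization cannot be of smaller order than the smoothing parameter. See Neubauer (1997) for the linear theory.

**Theorem 3** *Assume that $J(g_{10})>0$ and $J(g_{20})>0$.*

*(a) For every $\sigma>0$ there is $c>0$ such that $R_n\ge c(\log n)^{-2}$ with probability tending to one.*

*(b) If $\sigma>\sigma_*$, there is $c>0$ such that $R_n\ge c$ with probability tending to one.*

*(c) If $\sigma<\sigma_*$, then $(\log n)^2R_n\xrightarrow{p}\kappa_*B/m^2\in(0,\infty]$.*

[Proof] Part (b) follows from Lemma 1, Lemma 3(c) and (7). We may therefore assume $\sigma\le\sigma_*$, so that $\sigma_*>0$.

*Lower bound.* We show that $\liminf\ell^2R_n\ge\kappa_*B/m^2$. It suffices to consider subsequences of estimates with $r=\|\hat\eta-\eta_0\|_n=O(\ell^{-2})$. For these $l^*\ge\sigma^2-o(1)$. Lemma 3 implies that $L'>0$ eventually and that $\liminf\lambda_2L'^2\ge\kappa_*$. Since $L'\le(m+o(1))\ell$,

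$$\liminf\ell^2\lambda_2\ge\kappa_*/m^2. \tag{12}$$

For $v\in W$, Lemma 2 with $h=1$ gives

$$\langle y-\hat\eta,\hat\eta v\rangle_n=\langle\epsilon,\eta_0v\rangle_n+O(r)\|v\|_\infty=O(\ell^{-2})\|v\|_W.$$

In (8) take $u=\hat g_1$, and take for $v$ the part $\rho$ of $\hat g_2$ in (3). We obtain

$$\lambda_1J(\hat g_1)=O(\ell^{-2}),\qquad\lambda_2J(\hat g_2)^{1/2}=O(\ell^{-2}). \tag{13}$$

The condition $L'>0$ means $n^{2m}\lambda_1>1/\ell$. Hence (12) and (13) give $J(\hat g_1)=o(n^{2m})$ and $J(\hat g_2)=O(1)$. By Lemma 5, $\hat g_2\to g_{20}$ weakly and uniformly, so $\liminf J(\hat g_2)\ge J(g_{20})>0$. Now (13) gives $\lambda_2=O(\ell^{-2})$, and therefore $L\ge c\ell$.

Lemma 4(a) thus applies to $\hat g$ and shows that $\hat g_1\to g_{10}$ in $L_2$. So $\liminf J(\hat g_1)\ge J(g_{10})>0$, and $\lambda_1=O(\lambda_2)$ by (12) and (13). Pass to a subsequence with $\lambda_1/\lambda_2\to\tau$. For fixed $u$,

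$$(\lambda_1/\lambda_2)J(\hat g_1,u)\to\tau J(g_{10},u).$$

For $\tau=0$ this follows from (13) and the Cauchy–Schwarz inequality. For $\tau>0$, (13) bounds $J(\hat g_1)$, and it follows from weak convergence.

Fix $(u,v)\in\mathcal H$ and put $z=ue^{\hat g_2}+\hat\eta v$. Lemmas 2 and 4(a) give $\langle\epsilon,z\rangle_n=O(n^{-c})$ and $\|z\|_n\to\|D(u,v)\|$. Adding the equations in (8) yields

$$\lambda_2\{F_\tau(u,v)+o(1)\}\le r\|z\|_n+O(n^{-c}).$$

Thus $\liminf r/\lambda_2\ge B(\tau)\ge B$. With (12) this proves the lower bound, and hence (a).

*Upper bound.* Let $\sigma<\sigma_*$ and $B<\infty$. Fix $\kappa>\kappa_*$ and $\tau$ with $B(\tau)<\infty$, and take

$$\lambda_2=\kappa/(m\ell)^2,\qquad\lambda_1=\tau\lambda_2+\lambda_2^3.$$

Then $L\sim m\ell$ and Theorem 1(b) applies. For fixed $\psi\in\mathcal H$,

$$l_\lambda(g_0-\lambda_2\psi)-l_\lambda(g_0)=\lambda_2^2\{\|D\psi\|^2-2F_\tau(\psi)+o(1)\}.$$

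The infimum of $\|D\psi\|^2-2F_\tau(\psi)$ is $-B(\tau)^2$. Lemma 4(a) applies to both $\hat g$ and $g_0-\lambda_2\psi$, so

$$l_\lambda(\hat g)-l_\lambda(g_0)\le-\lambda_2^2\{B(\tau)^2-o(1)\}. \tag{14}$$

Now write $(u,v)=\hat g-g_0$ and $r=\|\hat\eta-\eta_0\|$. Expanding the penalties gives

$$l_\lambda(\hat g)-l_\lambda(g_0)\ge r^2+\lambda_2J(v)-2\lambda_2B(\tau)\|D(u,v)\|-O(\lambda_2^3). \tag{15}$$

Since $D(u,v)=e^{-v}(\hat\eta-\eta_0)+\eta_0(v-1+e^{-v})$ and $\|v\|_\infty\to0$,

$$\|D(u,v)\|\le(1+o(1))r+C\|v\|_\infty^2.$$

For each $\delta>0$ there is $C_\delta$ such that $\|v\|_\infty^2\le\delta J(v)+C_\delta\|v-\bar v\|^2$ on $\mathcal H_2$. Otherwise a sequence of unit supremum norm, bounded in $\mathcal H_2$, would converge weakly and uniformly to a constant in $\mathcal H_2$, that is, to zero.

For small $\delta$ the resulting multiple of $J(v)$ is absorbed by $\lambda_2J(v)$ in (15). By (5) the other term contributes $O(\lambda_2r^2)$. Combining (14) and (15),

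$$(1-o(1))(r/\lambda_2)^2-(2+o(1))B(\tau)(r/\lambda_2)+B(\tau)^2\le o(1).$$

Hence $r/\lambda_2\to B(\tau)$. By Lemma 4(a) the same holds for the empirical norm, so $\limsup\ell^2R_n\le\kappa B(\tau)/m^2$. Let $\kappa\downarrow\kappa_*$ and take the infimum over $\tau$. ∎

The slow rate is a property of the global minimizer. The next statement is of the local type considered by Cox and O'Sullivan (1990) and Ke and Wang (2004b). We include a direct proof for comparison.

**Theorem 4** *Let $\lambda_1=\lambda_2=h^{2m}$, where $h\to0$ and $nh^{2m+1}/\log n\to\infty$. For every $\sigma>0$, with probability tending to one, $l_{n\lambda}$ has a local minimizer $\tilde g$ such that $\tilde g\xrightarrow{p}g_0$ in $\mathcal H$ and $\|\tilde\eta-\eta_0\|_n=o_p(h^m)$.*

[Proof] For $g$ in the closed unit ball about $g_0$, let $r=\|\eta-\eta_0\|$ and $v=g_2-g_{20}$. Put $w=e^{g_2-\bar v}$, $u=e^{\bar v}g_1-g_{10}$ and $z=w-e^{g_{20}}$. These functions are bounded in $W$, and $\eta-\eta_0=uw+g_{10}z$. By (5), $\|z\|\le Cr$, and hence $\|u\|\le Cr$. So $|u|_h+|z|_h\le C(r+h^m)$.

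Apply Lemma 2 to each term of $\eta-\eta_0$ and of its square, exchanging $s$ and $t$ for the terms without $u$. Since $\sqrt{\ell/(nh)}=o(h^m)$, uniformly on the ball

$$\big|\|\eta-\eta_0\|_n^2-r^2\big|+|\langle\epsilon,\eta-\eta_0\rangle_n|=o(r^2+h^{2m}).$$

A minimizer $\tilde g$ over the ball therefore satisfies

$$(1-o(1))r^2h^{-2m}+J(\tilde g_1)+J(\tilde g_2)\le J(g_{10})+J(g_{20})+o(1).$$

Thus $r\to0$, and every weak limit of $\tilde g$ is $g_0$. Lower semicontinuity of $J$ now gives $r=o(h^m)$ and $J(\tilde g_k)\to J(g_{k0})$ for $k=1,2$. The convergence is therefore strong, and $\tilde g$ is eventually interior to the ball. ∎

## 6 The Threshold for Cubic Splines

We compute $\kappa_*$ by the Peano kernel method from quadrature theory.

**Theorem 5** *Let $m=2$ and $\omega(v)=\int v$. If $g_{20}$ is nondecreasing and $Q[0,\sqrt2-1]\ge\sigma^2$, then $\sigma<\sigma_*$ and*

$$\kappa_*=\frac{3+2\sqrt2}{60}\ \max_{0\le q\le1}q^5\{\sigma^2-Q[0,q]\}.$$

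[Proof] Both halves have $Q$-measure greater than $\sigma^2$, so $\sigma<\sigma_*$. Put $c_0=(3+2\sqrt2)/60$ and $\gamma=1+\sqrt2$.

Let $\phi\in\mathcal H_2$ have $Q(\phi<1)<\sigma^2$. Set $\psi=1-\phi$, $E=\{\psi>0\}$ and $q=|E|$. Then $\int\psi=1$. Monotonicity gives $Q(E)\ge Q[0,q]$, so $\gamma q<1$. It suffices to prove

$$c_0q^5J(\psi)\ge1, \tag{16}$$

and to attain equality with $E\subset[0,q]$ for each $0<q<1/\gamma$.

Let $\alpha$ and $1-\alpha'$ be the first and last points outside $E$. The interval $[\gamma\alpha,1-\gamma\alpha']$ is longer than $q-\alpha-\alpha'$, so it contains points outside $E$. Let $\beta$ and $\beta'$ be the first and last of these.

If $\alpha=0$, then $\beta=0$. Otherwise put $T=\beta-\alpha$ and $q_0=|E\cap[0,\beta]|$. Since $q_0\ge\alpha+(\beta-\gamma\alpha)$, we have $\sqrt2\alpha\le T\le\sqrt2q_0$. Define

$$K(t)=\begin{cases}t^2/2,&0\le t\le\alpha,\\ (t-\beta)(t-\alpha-\alpha^2/T)/2,&\alpha\le t\le\beta.\end{cases}$$

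Here $\psi(\alpha)=0$, $\psi(\beta)\le0$ and $K'(\beta)>0$. Two integrations by parts give

$$\int_0^\beta\psi=\int_0^\beta K\psi''+K'(\beta)\psi(\beta)\le\int_0^\beta K\psi''.$$

Direct integration gives

$$\int_0^\beta K^2=\frac{\alpha^5}{20}+\frac{T^5}{120}-\frac{\alpha^2T(T^2-2\alpha^2)}{24}\le c_0q_0^5.$$

Use the reflected construction on $[\beta',1]$. On a component $(e,f)$ of $E$ within $[\beta,\beta']$, take $K=(t-e)(t-f)/2$. There $\int\psi=\int K\psi''$ and $\int K^2=(f-e)^5/120\le c_0(f-e)^5$. Elsewhere $\psi\le0$, and we take $K=0$. Altogether $1\le\int K\psi''$ and $\int K^2\le c_0q^5$. The Cauchy–Schwarz inequality gives (16).

For equality take $\alpha=q$ and $\beta=\gamma q$, so that the displayed kernel has $\int K^2=c_0q^5$. Let $\psi\in W$ vanish on $[\beta,1]$ and satisfy $\psi''=K/(c_0q^5)$ on $[0,\beta]$. On $[q,\beta]$,

$$\psi(t)=-\frac{(\beta-t)^3(t-q)}{24c_0q^5}\le0.$$

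Thus $E\subset[0,q]$, $\int\psi=\int K\psi''=1$ and $J(\psi)=1/(c_0q^5)$. ∎

For example, if $g_{20}=0$ and $A=\|g_{10}\|^2\ge\sqrt2\sigma^2$, then

$$\kappa_*=\frac{3+2\sqrt2}{360}\,\sigma^2\Big\{\frac{5\sigma^2}{6(\sigma^2+A)}\Big\}^5.$$

This constant is small when the signal is strong, so the usual smoothing parameters may fall below the threshold only in large samples. The construction in Lemma 3 also needs distinct $s_i$, and the results do not cover a covariate $s$ with a fixed finite set of values.
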